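\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bX}{\mathbf X}
\newcommand{\bS}{\mathbf S}
\newcommand{\bD}{\mathbf D}
\newcommand{\cP}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}[lemma]{Example}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Local sample moments and rough kernels]
{U-statistics of local sample moments with rough kernels}
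\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dehling, Giraudo and Schmidt proved a central limit theorem for U-statistics
whose entries are functions of the empirical moments of $b_n$ blocks of length
$\ell_n$ of a Bernoulli shift. They assume a Lipschitz kernel, physical
dependence coefficients with $\sum i^2\delta_i<\infty$, and $b_n/\ell_n\to0$.
We study how far the assumption on the kernel can be relaxed. With the other
assumptions unchanged, their theorem holds for all H\"older kernels of exponent
$\kappa$ if and only if $\kappa\geq1/9$. If the function of the moments is
continuously differentiable, it also holds for discontinuous kernels of linear
growth that satisfy a variation condition, such as $\ind\{|x-y|\leq1\}$. For
this class, the condition $b_n/\ell_n\to0$ is necessary. Whenever it fails, we
construct a smooth function of the moments and a bounded process, with
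dependence coefficients decaying at any prescribed rate, for which no
normalisation gives a non-degenerate normal limit.
\end{abstract}
\maketitle

\section{Introduction}

For observations $Y=(Y_1,\dots,Y_b)$ and a symmetric measurable kernel
$h\colon\R^2\to\R$, consider the U-statistic
\[
 U(h,Y):=\frac1{b(b-1)}\sum_{1\leq j\neq k\leq b}h(Y_j,Y_k).
\]
Some familiar examples, such as Gini's mean difference, have a Lipschitz kernel.
Others, such as the one-sample Wilcoxon statistic and the correlation integral,
have an indicator kernel. For i.i.d.\ data the distinction plays no role, as the
central limit theorem of \citet{Hoe} only requires square integrability. For
functionals of an i.i.d.\ or mixing sequence, one usually approximates the data
by nearly independent variables, and the kernel has to tolerate the error.
\citet{DK} and \citet{BBD} ensure this by variation conditions, which allow for
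jumps. For Bernoulli shifts, see also \citet{HW} and \citet{Gir}. All these
results concern a fixed stationary sequence.

In this paper, the entries form a triangular array. A stationary process
$(X_t)_{t\in\Z}$ is cut into blocks $B_{n,j}:=\{(j-1)\ell_n+1,\dots,j\ell_n\}$,
and for a function $g\colon\R^m\to\R$ we put
\begin{equation}\label{eq:W}
 W_{n,j}:=\sqrt{\ell_n}\,
 g\Big(\frac1{\ell_n}\sum_{t\in B_{n,j}}X_t,\dots,
 \frac1{\ell_n}\sum_{t\in B_{n,j}}X_t^m\Big)
\end{equation}
and $U_n:=U(h,(W_{n,j})_{1\leq j\leq b_n})$. Throughout, $b_n\to\infty$ and
$\ell_n\to\infty$. With $h(x,y)=|x-y|$ and under mixing assumptions, such
statistics were used by \citet{SWFD} to test for a constant variance and by
\citet{Sch} to test for a constant mean. \citet{BS} study U-statistics of block
maxima of mixing sequences. The work closest to ours is \citet*{DGS}, where
$U_n$ is shown to be asymptotically normal for general $g$ under the physical
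dependence measure of \citet{Wu}, provided that $h$ is Lipschitz and
$b_n/\ell_n\to0$.

Since the $W_{n,j}$ are asymptotically normal and independent, one might expect
the regularity of $h$ to be irrelevant, at least when the dependence decays
quickly. It is not, for the following reason. The block sums of a lattice-valued
process can have atoms of size $\ell_n^{-1/2}$, so this proportion of the pairs
$(W_{n,j},W_{n,k})$ can lie exactly on a jump of $h$. An arbitrarily small
perturbation that keeps its sign over the whole sample pushes all these pairs to
the same side. This moves $U_n$ by about $\ell_n^{-1/2}$, whereas the Gaussian
fluctuations have order $b_n^{-1/2}$. Our goal is to turn this observation into
counterexamples and to prove matching limit theorems, both for kernels with
jumps and for H\"older kernels.

\section{Main results}

Let $X_t=f((\varepsilon_{t-u})_{u\in\Z})$, where $f$ is measurable and
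$(\varepsilon_u)_{u\in\Z}$ is i.i.d. The process is called one-sided if $X_t$
depends only on the $\varepsilon_u$ with $u\leq t$. Let $X_0^{*i}$ be obtained
from $X_0$ by replacing $\varepsilon_i$ with an independent copy, and set
\[
 \delta_i:=\sum_{k=1}^m\norm{X_0^k-(X_0^{*i})^k}_2,\qquad
 v_0:=(\E X_0^k)_{k=1}^m,\qquad \bX_t:=(X_t^k)_{k=1}^m-v_0 .
\]
We use the following conditions, in which $\alpha>0$.
\begin{itemize}
\item[($D_\alpha$)] $\E X_0^{2m}<\infty$ and
$\sum_{i\in\Z}|i|^\alpha\delta_i<\infty$.
\item[($G$)] The function $g$ is measurable, $g(v_0)=0$, and $g$ is
differentiable with bounded gradient near $v_0$. With $a:=\nabla g(v_0)$, we have
$\sigma^2:=\sum_{t\in\Z}\Cov(a\cdot\bX_0,a\cdot\bX_t)>0$.
\end{itemize}
As $U_n$ need not be integrable, fix a Lipschitz function $\bar g$ on $\R^m$
that agrees with $g$ near $v_0$, and define $\bar W_{n,j}$ and $\bar U_n$ with
$\bar g$ in place of $g$. We are interested in the convergence in distribution
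\begin{equation}\label{eq:CLT}
 \sqrt{b_n}\,(U_n-\E\bar U_n)\to N(0,4\gamma^2),
\end{equation}
where $\gamma^2:=\Cov(h(\sigma N,\sigma N'),h(\sigma N',\sigma N''))$ for
independent standard normal $N,N',N''$. Theorem~2 of \citet{DGS} states that
\eqref{eq:CLT} holds under ($D_2$) and ($G$) if $h$ is Lipschitz and
$b_n/\ell_n\to0$. There, $\bar g$ is the product of $g$ and a smooth cut-off.

We begin with kernels that may have jumps. Let $\osc_rh(x,y)$ be the supremum of
$|h(z)-h(z')|$ over $z,z'\in(x-r,x+r)\times(y-r,y+r)$. This function is lower
semicontinuous, hence measurable. The next condition is a version of the
variation condition of \citet{DK}, made uniform over a class of distributions.
\begin{itemize}
\item[($V$)] There is a constant $L$ such that $|h(x,y)|\leq L(1+|x|+|y|)$ and
\[
 \iint\osc_rh(x,y)\,p(x)p(y)\,dx\,dy\leq Lr
\]
for all $r\in(0,1]$ and all probability densities $p\leq1$ on $\R$.
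\end{itemize}

\begin{example}\label{ex:V}
Condition \textup{($V$)} holds for Lipschitz kernels. If $H$ has bounded
variation on $\R$, it also holds for $H(x)+H(y)$, $H(x+y)$ and $H(|x-y|)$. This
covers the Wilcoxon kernel $\ind\{x+y>0\}$ and the kernels
$\ind\{|x-y|\leq t\}$, which give bounded counterparts of Gini's mean
difference.
\end{example}

\begin{theorem}\label{thm:jump}
Assume \textup{($D_1$)}, \textup{($G$)} and \textup{($V$)}, and let $\nabla g$
be continuous at $v_0$. If $b_n/\ell_n\to0$, then \eqref{eq:CLT} holds.
\end{theorem}

The functions $g$ that describe the logarithmic variance, the skewness and the
kurtosis are smooth near $v_0$, so they meet the additional assumption on the
gradient.

Our second result shows that no stronger moment or dependence assumption of this
type allows more blocks. Given numbers $0<\rho_i\leq2^{-i}$, let
$\mathcal B(\rho)$ be the class of bounded, centred, one-sided processes such
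that $|X_0-X_0^{*(-i)}|\leq\rho_i$ almost surely for all $i\geq1$. They satisfy
($D_\alpha$) for every $\alpha$ and every $m$.

\begin{theorem}\label{thm:lower}
Let $h(x,y)=\ind\{|x-y|\leq1\}$ and let $0<\rho_i\leq2^{-i}$ be arbitrary.
\begin{enumerate}
\item Suppose that $b_n/\ell_n$ is unbounded, and let $m=1$ and $g(x)=x$. There
are a martingale difference sequence in $\mathcal B(\rho)$ with $\sigma>0$ and
constants $c_n,s_n$ such that, along a subsequence, $s_n\sqrt{b_n}\to\infty$ and
$(U_n-c_n)/s_n$ converges in distribution to the uniform law on $\{0,1\}$.
\item Suppose that $b_n/\ell_n$ has a limit point in $(0,\infty)$, and let
$m=2$. There are a process in $\mathcal B(\rho)$, a function
$g\in C^\infty(\R^2)$ satisfying \textup{($G$)}, and constants $c_n$ and $d>0$
such that, along a subsequence,
\[
 \sqrt{b_n}\,(U_n-c_n)\to\tfrac12N(0,4\gamma^2)+\tfrac12N(d,4\gamma^2)
\]
in distribution, the limit being a mixture.
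\end{enumerate}
In both cases $\gamma>0$, and no centring and scaling of $U_n$ converges to a
non-degenerate normal law.
\end{theorem}

\begin{corollary}\label{cor:blocks}
For given sequences $(b_n)$ and $(\ell_n)$, the convergence \eqref{eq:CLT} holds
for all $(X_t)$, $g$ and $h$ as in Theorem~\ref{thm:jump} if and only if
$b_n/\ell_n\to0$.
\end{corollary}

We turn to continuous kernels. Call $h$ $\kappa$-H\"older if
$|h(z)-h(z')|\leq L|z-z'|^\kappa$ for some $L$ and all $|z-z'|\leq1$. Here the
threshold does depend on the rate of decay of the dependence.

\begin{theorem}\label{thm:holder}
Let $\alpha\geq1/2$, $0<\kappa<1$ and $b_n/\ell_n\to0$, and consider the
condition
\begin{equation}\label{eq:holder}
 b_n^{1-\kappa}=O\big((b_n\ell_n)^{2\alpha\kappa}\big).
\end{equation}
\begin{enumerate}
\item If \eqref{eq:holder} holds, then \eqref{eq:CLT} holds under
\textup{($D_\alpha$)} and \textup{($G$)} for every $\kappa$-H\"older kernel.
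\item Suppose that \eqref{eq:holder} fails, and let $m=1$ and $g(x)=x$. There
are a bounded, centred, one-sided process satisfying \textup{($D_\alpha$)} and a
bounded $\kappa$-H\"older kernel, with $\sigma>0$ and $\gamma>0$, such that
$\sqrt{b_n}(U_n-c_n)$ is not tight for any constants $c_n$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ninth}
Let $0<\kappa<1$. Theorem~2 of \citet{DGS} remains true with ``Lipschitz''
replaced by ``$\kappa$-H\"older'' if and only if $\kappa\geq1/9$. If
\textup{($D_2$)} is replaced by \textup{($D_\alpha$)} with $\alpha\geq1/2$, the
condition becomes $\kappa\geq1/(1+4\alpha)$.
\end{corollary}

\begin{remark}
The obstruction in Theorem~\ref{thm:lower} comes from the jump of the kernel.
For the process and the blocks of part~(1), Gini's mean difference is
asymptotically normal by Lemma~\ref{lem:Lip}. We do not know whether the
function $g(x)=x$ could be used in part~(2) as well, and we do not claim that
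($D_1$) is the weakest possible assumption in Theorem~\ref{thm:jump}.
\end{remark}

\section{Proofs}

We mostly omit the index $n$. The letter $C$ denotes constants that do not
depend on $n$. Let $(\varepsilon'_u)$ be an independent copy of
$(\varepsilon_u)$. If $Y$ is a function of the innovations and $I\subset\Z$, then
$Y^{*I}$ is obtained by replacing $\varepsilon_u$ with $\varepsilon_u'$ for all
$u\in I$, and $Y^{*u}:=Y^{*\{u\}}$. For a random vector, $\norm{\cdot}_p$ is the
$\mathbb L^p$-norm of its Euclidean length. We write
$\Theta(x):=\sum_{|i|\geq x}\delta_i$, $\bS_j:=\sum_{t\in B_j}\bX_t$ and
\begin{align*}
 \widehat W_j&:=\E[\bar W_j\mid\varepsilon_u,\ u\in B_j],\\
 \widetilde W_j&:=\E[\bar W_j\mid\varepsilon_u,\ u\in B_{j-1}\cup B_j\cup B_{j+1}].
\end{align*}

\subsection{Sketch of proof for Theorem~\ref{thm:jump}}

We reduce the theorem to two lemmas, which are proved in the next section. The
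first says that $\bar W_1$ is, up to a constant, no more concentrated than a
normalised simple random walk.

\begin{lemma}\label{lem:conc}
Assume \textup{($D_1$)} and \textup{($G$)}, and let $\nabla g$ be continuous at
$v_0$. Then
\[
 \sup_{x\in\R}\PP\big(|\bar W_1-x|\leq\ell^{-1/2}\big)\leq C\ell^{-1/2}.
\]
\end{lemma}

For linear $g$, such a bound follows from the Berry--Esseen theorem of
\citet{Jir} if $a\cdot\bX_t$ has third moments and its dependence coefficients
in $\mathbb L^3$ are summable with weight $|i|^{1/2}$. In our setting, $g$ is
nonlinear and $\bX_t$ has only second moments, so we argue directly. We follow
the concentration inequality approach of Stein's method; see \citet{CS}.
\citet{Jir} also adapts this approach to Bernoulli shifts and controls mixed
second differences for that purpose.

\begin{lemma}\label{lem:replace}
Under the assumptions of Theorem~\ref{thm:jump},
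\[
 \E|\bar U_n-U(h,\widetilde W)|\leq C(\ell^{-1/2}+b^{-1}).
\]
\end{lemma}

By Lemma~\ref{lem:basic}, $\PP(U_n\neq\bar U_n)\to0$. Since $b/\ell\to0$,
Lemma~\ref{lem:replace} allows us to replace $\bar U_n$ and its expectation by
$U(h,\widetilde W)$ and its expectation. Condition ($V$), applied with the
standard normal density and $r\to0$, shows that $h$ is continuous almost
everywhere. By Lemma~\ref{lem:basic}, we may therefore apply
Lemma~\ref{lem:local} with $V_j=\widetilde W_j$ and
$\widehat V_j=\widehat W_j$. This yields \eqref{eq:CLT}.

\subsection{Proof details}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
\emph{Step 1: localisation.} Write $\bS=\bS_1$, and let $\theta\in(0,1)$ be a
constant to be fixed in Step~3. On a small closed ball around $v_0$, the function
$v\mapsto\bar g(v)-a\cdot(v-v_0)$ is $\theta$-Lipschitz. Composing it with the
projection onto this ball and rescaling, we get a $\theta$-Lipschitz function
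$R=R_\ell$ on $\R^m$ such that $\sqrt\ell\,\bar W_1$ coincides with
\[
 V:=a\cdot\bS+R(\bS)
\]
whenever $v_0+\bS/\ell$ lies in the ball. As $\E|\bS|^2\leq C\ell$ by
Lemma~\ref{lem:basic}, the opposite event has probability $O(1/\ell)$. It
suffices to prove that $\sup_x\PP(|V-x|\leq1)\leq C\ell^{-1/2}$ for large $\ell$.

\emph{Step 2: an auxiliary martingale.} Let
$\cP_u:=\E[\,\cdot\mid\varepsilon_v,v\leq u]-\E[\,\cdot\mid\varepsilon_v,v<u]$
and $Y_t:=a\cdot\bX_t$. Since $\norm{\cP_0Y_t}_2\leq|a|\delta_{-t}$, the series
$d_0:=\sum_t\cP_0Y_t$ converges absolutely in $\mathbb L^2$. By stationarity,
\[
 \E d_0^2=\sum_{t,u}\E[\cP_uY_0\,\cP_uY_t]=\sigma^2>0 .
\]
Hence there are an integer $M$ and a function $\psi$ of
$\varepsilon_{-M},\dots,\varepsilon_0$ with $|\psi|\leq1/2$ and
$c_0:=\E[\psi d_0]>0$. Put $\psi_0:=\cP_0\psi$, and let $\psi_u$ be its shift by
$u$. The $\psi_u$ are martingale differences bounded by $1$, and
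$\sum_t\E[\psi_0Y_t]=c_0$, with absolute convergence. Moreover, $\psi_u$
integrates to zero with respect to $\varepsilon_u$. Thus
\begin{equation}\label{eq:orth}
 \E[\psi_uZ^{*u}]=0
\end{equation}
for every integrable function $Z$ of $(\varepsilon_v)_{v\in\Z}$. With
$\bD_u:=\bS-\bS^{*u}$, we obtain $\norm{\bD_u}_2\leq\Theta(0)$ and
\begin{equation}\label{eq:c0}
 \frac1\ell\sum_{u=1}^\ell\E[\psi_u\,a\cdot\bD_u]
 =\frac1\ell\sum_{u,t=1}^\ell\E[\psi_0Y_{t-u}]\to c_0 .
\end{equation}

\emph{Step 3: a test function.} For $w\geq1$, let $q(y):=(1+|y|/w)^{-4/3}$ and
$Q(y):=\int_0^yq(z)\,dz$, so that $|Q|\leq3w$. With an absolute constant $C$,
\begin{equation}\label{eq:taylor}
 |Q(y)-Q(y-d)-q(y)d|\leq Cw^{-1/3}q(y)|d|^{4/3},\qquad y,d\in\R .
\end{equation}
By scaling, it is enough to check this for $w=1$. If $|d|\leq(1+|y|)/2$, then
$|q'|\leq Cq(y)/(1+|y|)$ between $y$ and $y-d$. The left-hand side is then at
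most $Cq(y)d^2/(1+|y|)\leq Cq(y)|d|^{4/3}$. If $|d|>(1+|y|)/2$, then both $1$
and $q(y)|d|$ are at most $Cq(y)|d|^{4/3}$. This proves \eqref{eq:taylor}.

Since $|V-V^{*u}-a\cdot\bD_u|\leq\theta|\bD_u|$, it follows that
\[
 \psi_u\big(Q(V-x)-Q(V^{*u}-x)\big)\geq q(V-x)F_u,
\]
where
\[
 F_u:=\psi_u\,a\cdot\bD_u-\theta|\bD_u|-C_1w^{-1/3}|\bD_u|^{4/3}
\]
and $C_1$ depends only on $|a|$. Put $T:=\ell^{-1}\sum_{u=1}^\ell F_u$. By
\eqref{eq:orth} and the orthogonality of the $\psi_u$,
\[
 \E[q(V-x)T]\leq\E\Big[Q(V-x)\frac1\ell\sum_{u=1}^\ell\psi_u\Big]
 \leq\frac{3w}{\sqrt\ell}.
\]
In view of \eqref{eq:c0}, we can fix $\theta$ and $w$ so that $\E T\geq c_0/2$
for all large $\ell$. On the event $\{T<c_0/4\}$ we then have
$\E T-T\geq c_0/4$, whence $(c_0/4-T)_+\leq C|T-\E T|^{3/2}$. As $0\leq q\leq1$,
\begin{equation}\label{eq:stein}
 \frac{c_0}4\,q(1)\,\PP(|V-x|\leq1)\leq\frac{c_0}4\,\E q(V-x)
 \leq\frac{3w}{\sqrt\ell}+C\,\E|T-\E T|^{3/2}.
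\end{equation}

\emph{Step 4: the fluctuations of $T$.} We regard $T$ as a function of the
i.i.d.\ pairs $(\varepsilon_v,\varepsilon_v')$. A superscript $[v]$ indicates
that the $v$-th pair is replaced by an independent copy. Under this replacement,
$\bX_t-\bX_t^{*u}$ changes by at most $2\min(\delta_{u-t},\delta_{v-t})$ in
$\mathbb L^2$. One of $|u-t|$ and $|v-t|$ is at least $|u-v|/2$, so summation
over $t$ gives
\[
 \norm{\bD_u-\bD_u^{[v]}}_2\leq4\,\Theta(|u-v|/2).
\]
By the mean value theorem and H\"older's inequality with
$\frac23=\frac16+\frac12$,
\[
 \big\lVert|\bD_u|^{4/3}-|\bD_u^{[v]}|^{4/3}\big\rVert_{3/2}
 \leq C\norm{\bD_u}_2^{1/3}\norm{\bD_u-\bD_u^{[v]}}_2 .
\]
Also, $\psi_u^{[v]}=\psi_u$ if $|u-v|>M$. Therefore
$\norm{F_u-F_u^{[v]}}_{3/2}\leq\pi_{u-v}$, where
$\pi_i:=C(\Theta(|i|/2)+\ind\{|i|\leq M\})$ is summable by ($D_1$).

Decompose $T-\E T$ into martingale differences $d_v$ along the pairs. Then
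$\norm{d_v}_{3/2}\leq\norm{T-T^{[v]}}_{3/2}$. The inequality
$\E|\sum d_v|^{3/2}\leq2\sum\E|d_v|^{3/2}$ of \citet{vBE} gives
\[
 \E|T-\E T|^{3/2}\leq2\sum_{v\in\Z}\Big(\frac1\ell\sum_{u=1}^\ell\pi_{u-v}\Big)^{3/2}
 \leq\frac2{\sqrt\ell}\Big(\sum_{i\in\Z}\pi_i\Big)^{3/2}.
\]
Together with \eqref{eq:stein}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replace}]
Let $r:=\ell^{-1/2}$, where we may assume $r\leq1/2$. By Lemma~\ref{lem:basic}
and ($D_1$), $\norm{\bar W_j-\widetilde W_j}_2\leq C/\ell$, so that
\begin{equation}\label{eq:close}
 \PP(|\bar W_j-\widetilde W_j|\geq r)\leq Cr^2 .
\end{equation}
With Lemma~\ref{lem:conc}, this gives a constant $A\geq1$ such that
$\widetilde W_j$ falls into any interval of length $r$ with probability at most
$Ar$. Add to $\widetilde W_j$ an independent uniform variable on $(0,r)$. The sum
has a density bounded by $A$, and thus by $Ap$ for some probability density
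$p\leq1$. If $|j-k|\geq3$, then $\widetilde W_j$ and $\widetilde W_k$ are i.i.d.,
and ($V$) yields
\[
 \E\osc_rh(\widetilde W_j,\widetilde W_k)
 \leq A^2\iint\osc_{2r}h(x,y)\,p(x)p(y)\,dx\,dy\leq Cr .
\]
The difference $h(\bar W_j,\bar W_k)-h(\widetilde W_j,\widetilde W_k)$ is bounded
in $\mathbb L^2$. By \eqref{eq:close}, its absolute value is at most
$\osc_rh(\widetilde W_j,\widetilde W_k)$ outside an event of probability $Cr^2$.
By the Cauchy--Schwarz inequality, its $\mathbb L^1$-norm is therefore at most
$Cr$ when $|j-k|\geq3$. The remaining $O(b)$ pairs contribute $O(1/b)$ to the
average.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The idea that the fine digits of an observation can store the remote past is
familiar from the non-mixing autoregressive process of \citet{And}.
Superpositions of nonlinear functions of moving sums, also in coboundary form,
are used by \citet{Jir} to bound rates of normal approximation from below.

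The innovations will have countably many independent components. By a Borel
isomorphism, they can be encoded as real variables. Among the components are
symmetric signs $\omega_t^{(k)}$, $k\geq1$. For increasing odd integers $M_k$,
put
\[
 \xi_t^{(k)}:=\sgn\big(\omega_t^{(k)}+\dots+\omega^{(k)}_{t-M_k+1}\big).
\]
Two consecutive values can differ only if their $M_k-1$ common terms sum to
zero. Hence, once an index $n_k$ is chosen, we can take $M_k$ so large that each
of the events
\[
 E_k^\pm:=\big\{\xi_t^{(k)}=\pm1\text{ for all }0\leq t\leq b_{n_k}\ell_{n_k}\big\}
\]
has probability at least $1/2-1/k$.

Both constructions are inductive, with $M_0:=1$. Step $k$ starts from a process
$X^{(k-1)}$ with finitely many values and from a tolerance
$e_k\in(0,2^{-k-2}]$. We choose $n_k>n_{k-1}$ with $\ell_{n_k}>M_{k-1}$, then
$M_k$ as above, and then a rational number
\begin{equation}\label{eq:eta}
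 0<\eta_k\leq e_k\min(\rho_1,\dots,\rho_{M_k}).
\end{equation}
The step changes the process, and in part~(2) an auxiliary function, by
$O(e_k)$ uniformly. It leads to a description of $U_{n_k}$ that is stable under
sufficiently small uniform changes. We take all later tolerances so small that
this description remains valid for the limit objects. Within step $k$, we write
$T_j:=\sum_{t\in B_j}X_t^{(k-1)}$. This sum depends only on the innovations in
$B_{j-1}\cup B_j$.

\begin{proof}[Proof of part (1)]
Let $\zeta_t$ be further symmetric signs, let $X_t^{(0)}:=\zeta_t$, and put
\[
 X_t^{(k)}:=\lambda_k\big(1+\eta_k\xi_t^{(k)}\big)X_t^{(k-1)},
\]
where $\lambda_k\in[1-e_k,1]$ is chosen as follows. The process $X^{(k-1)}$ is a
non-zero, bounded, finitely dependent martingale difference sequence. As the
$\eta_i$ are rational, it takes values in a lattice $\mu\Z$. By the central limit
theorem, the probability that $|T_1-T_3|\in[\sqrt\ell,(1+e_k)\sqrt\ell]$ has a
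positive limit as $\ell\to\infty$. This interval contains $O(\sqrt\ell)$ lattice
points. So there is $c=c(k)>0$ such that, for each large $\ell$, one of these
points $z$ satisfies
\[
 \PP(|T_1-T_3|=z)\geq c/\sqrt\ell .
\]
Since $b_n/\ell_n$ is unbounded, we can choose a large $n=n_k$ with $b\geq4$ and
$c\sqrt{b/\ell}\geq2k$. Set $\lambda_k:=\sqrt\ell/z$.

Let $R^-$ and $R^+$ be the proportions of pairs $j\neq j'$ with
$|T_j-T_{j'}|\leq z$ and with $|T_j-T_{j'}|<z$, respectively. At least half of
the pairs have $|j-j'|\geq2$, so
\[
 s_{n_k}:=\E R^--\E R^+\geq\frac c{2\sqrt\ell}\geq\frac k{\sqrt b}.
\]
Lemma~\ref{lem:var} with $A=D=1$ and $\Lambda=0$ gives $\Var R^\pm\leq C/b$ with
an absolute constant.

On $E_k^\pm$, the entries computed from $X^{(k)}$ satisfy
\[
 |W_j-W_{j'}|=(1\pm\eta_k)|T_j-T_{j'}|/z .
\]
The $T_j$ take finitely many values. Hence, if $\eta_k$ is small enough, none of
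these distances equals $1$, and
\begin{equation}\label{eq:two}
 U_{n_k}=R^\pm\quad\text{on }E_k^\pm .
\end{equation}
The distances stay away from $1$ by a deterministic margin, so \eqref{eq:two} is
stable under small uniform changes of the process.

The limit process is $X_t=\zeta_t\prod_k\lambda_k(1+\eta_k\xi_t^{(k)})$. The
product lies in $[1/2,2]$ and is independent of $(\zeta_t)$. Thus $X$ is a
bounded martingale difference sequence with $\sigma>0$. For $i\geq1$, replacing
$\varepsilon_{-i}$ changes $X_0$ by at most $4\sum_{k:M_k>i}\eta_k\leq\rho_i$, so
$X\in\mathcal B(\rho)$. With $c_{n_k}:=\E R^+$, the variables
$(R^+-c_{n_k})/s_{n_k}$ and $(R^--c_{n_k})/s_{n_k}$ tend in probability to $0$
and $1$. The assertion follows from \eqref{eq:two}.
\end{proof}

In this proof, the constant $c(k)$ deteriorates because each step refines the
lattice. If $b_n/\ell_n$ is bounded, we cannot afford this loss. We therefore
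perturb by a coboundary, which leaves a fixed proportion of the block sums
unchanged, and let $g$ read the sign $\xi^{(k)}$ from the second empirical
moment.

\begin{proof}[Proof of part (2)]
We only use indices $n$ from a subsequence along which $b_n/\ell_n$ has a limit
in $(0,\infty)$. Let $\beta_t$ be uniform on $\{0,1\}$. Let $\zeta_t$ be
symmetric on $\{-1,0,1\}$ with $\E\zeta_t^2=p:=1/\sqrt2$. We construct
\[
 X_t=\zeta_t+Y_t-Y_{t-1},\qquad
 Y_t=\beta_t\sum_{k\geq1}\eta_k\ind\{\xi_t^{(k)}=1\},
\]
and $g(x_1,x_2)=x_1\varphi(x_2)$. Let $X^{(k)}$ be defined by the first $k$
terms of the series, and put $\mu_k:=\E(X_0^{(k)})^2$. The values of $X^{(k)}$
are rational, whereas $\mu_k\in p+\mathbb Q$ is irrational. The function
$\varphi$ will be the limit of smooth functions $\varphi_k$, each equal to a
constant $\lambda_k$ near $\mu_k$. We start with $\varphi_0:=1$.

\emph{Choice of $n_k$.} Suppose that $\varphi_{k-1}=\lambda_{k-1}$ on
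$J:=(\mu_{k-1}-2r,\mu_{k-1}+2r)$ for some $r>0$. Let $G_k$ be the event that,
for each $j\leq b$,
\begin{itemize}
\item $|\ell^{-1}\sum_{t\in B_j}(X_t^{(k-1)})^2-\mu_{k-1}|<r$, and
\item $\beta_{(j-1)\ell},\dots,\beta_{j\ell}$ are not all equal.
\end{itemize}
For a single block, the failure probability is exponentially small in $\ell$. For
the first property, this follows by splitting the sum into finitely many sums of
bounded i.i.d.\ variables. Since $b=O(\ell)$, we can choose $n=n_k$ so large that
$\PP(G_k)\geq1-1/k$ and that
\[
 z:=\lceil\sqrt\ell/\lambda_{k-1}\rceil,\qquad\lambda_k:=\sqrt\ell/z
\]
satisfy $|\lambda_k-\lambda_{k-1}|\leq e_k$. In particular,
$\lambda_k\in[3/4,1]$ and $z\leq2\sqrt\ell$.

\emph{Choice of $\eta_k$.} Put
$T_j^+:=T_j+\eta_k(\beta_{j\ell}-\beta_{(j-1)\ell})$. Let $A^-$ be the finite set
of values of $\ell^{-1}\sum_{t=1}^\ell(X_t^{(k-1)})^2$. Let $A^+$ be the finite
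set of values of
\[
 \frac1\ell\sum_{t=1}^\ell\big(X_t^{(k-1)}+\eta_k(\beta_t-\beta_{t-1})\big)^2
\]
that occur when $\beta_0,\dots,\beta_\ell$ are not all equal. Each of the latter
is a non-constant polynomial in $\eta_k$. So $A^+\cap A^-=\emptyset$ for all but
finitely many $\eta_k$. Choose such a rational $\eta_k$, satisfying
\eqref{eq:eta} and so small that
\begin{itemize}
\item $|(X_t^{(k)})^2-(X_t^{(k-1)})^2|<r$ always, and
\item $|T_j^+-T_{j'}^+|-z$ has the same sign as $|T_j-T_{j'}|-z$ whenever the
latter is not zero.
\end{itemize}
Then $\mu_k\in J$. On $G_k$, the second empirical moments of $X^{(k)}$ over all
$b$ blocks lie in $J$ as well.

\emph{Choice of $\varphi_k$.} The sets $A^\pm$ are disjoint and consist of
rationals. So there is a smooth compactly supported function $\chi$ that equals
$\pm1$ on $A^\pm$ and vanishes near $\mu_k$. Put
\[
 \varphi_k:=\varphi_{k-1}+\lambda_k-\lambda_{k-1}+\tau\chi,
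\]
where $\tau>0$ is so small that $\tau\chi$ and its first $k$ derivatives are
bounded by $e_k$. Then $\varphi_k=\lambda_k$ near $\mu_k$. The entries computed
from $X^{(k)}$ and $\varphi_k$ satisfy
\[
 |W_j-W_{j'}|=\begin{cases}
 (1-\tau/\lambda_k)\,|T_j-T_{j'}|/z&\text{on }G_k\cap E_k^-,\\
 (1+\tau/\lambda_k)\,|T_j^+-T_{j'}^+|/z&\text{on }G_k\cap E_k^+.
 \end{cases}
\]
Let $R^-$ and $R^+$ be the proportions of pairs with $|T_j-T_{j'}|\leq z$ and
with $|T_j^+-T_{j'}^+|<z$, respectively. If $\tau$ is small enough, none of the
above distances equals $1$, and
\begin{equation}\label{eq:three}
 U_{n_k}=R^\pm\quad\text{on }G_k\cap E_k^\pm .
\end{equation}
Only finitely many values are involved and $\varphi_k$ is continuous. Thus
\eqref{eq:three} is stable under small uniform changes of the process and of
$\varphi_k$.

\emph{The limit objects.} The function $\varphi=\lim\varphi_k$ is smooth, and
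$\varphi(\E X_0^2)=\lambda:=\lim\lambda_k>0$. As $\E X_0=0$, we have $g(v_0)=0$,
$\nabla g(v_0)=(\lambda,0)$ and $\sigma^2=\lambda^2p>0$. For $i\geq1$, replacing
$\varepsilon_{-i}$ changes $X_0$ by at most $2\sum_{k:M_k\geq i}\eta_k\leq\rho_i$.
So $X\in\mathcal B(\rho)$.

\emph{The limit law.} Let $Z_j:=\sum_{t\in B_j}\zeta_t$. By telescoping,
$T_j-Z_j$ is bounded by $1$ and independent of $(\zeta_t)$. Moreover,
$T_j=T_j^+=Z_j$ if $\beta_{(j-1)\ell}=\beta_{j\ell}=0$. Apply
Lemma~\ref{lem:local} along $(n_k)$, with $V_j=\lambda_kT_j/\sqrt\ell$ and
$\widehat V_j=\lambda Z_j/\sqrt\ell$. As $R^-=U(h,V)$, we get
\begin{equation}\label{eq:Rminus}
 \sqrt b\,(R^--\E R^-)\to N(0,4\gamma^2).
\end{equation}
By the choice of $\eta_k$, the difference $R^--R^+$ is the average of the
indicators
\[
 I_{jj'}:=\ind\{|T_j-T_{j'}|=z,\ |T_j^+-T_{j'}^+|\geq z\}.
\]
They satisfy
\[
 \tfrac1{16}\,\PP(Z_1-Z_2=z)\leq\E I_{jj'}\leq2\sup_x\PP(Z_1-Z_2=x).
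\]
The law of $\zeta_t$ has span $1$, and $z$ is an integer in $[0,2\sqrt\ell]$. By
the local limit theorem for i.i.d.\ lattice variables, both bounds are of exact
order $\ell^{-1/2}$, with constants independent of $k$. Passing to a subsequence,
we may assume that $\sqrt b\,\E[R^--R^+]\to d\in(0,\infty)$.
Lemma~\ref{lem:var} with $A=C\ell^{-1/4}$, $D=1$ and $\Lambda=0$ then shows that
$\sqrt b\,(R^--R^+)\to d$ in probability. The events $E_k^\pm$ are independent of
$(R^-,R^+)$. Hence \eqref{eq:three} and \eqref{eq:Rminus} give the assertion with
$c_{n_k}:=\E R^+$.
\end{proof}

It remains to check the last statement of Theorem~\ref{thm:lower}. We have
$\gamma>0$ because $x\mapsto\PP(|x-\sigma N|\leq1)$ is continuous and not
constant. Both limit laws are non-degenerate. They are not normal, since their
characteristic functions have zeros. The convergence of types theorem therefore
excludes a non-degenerate normal limit.

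\subsection{Proof of Theorem~\ref{thm:holder}}

\begin{proof}[Proof of part (1)]
Since $b\leq\ell$ eventually, \eqref{eq:holder} holds for the exponent
$1/(1+4\alpha)$. A $\kappa$-H\"older kernel is also H\"older with any smaller
exponent. We may thus assume that
$\kappa\leq1/(1+4\alpha)<\nu:=1/(1+2\alpha)$.

Fix a smooth radial probability density supported in the unit disc. For integers
$s\geq0$, let $h_s$ be the convolution of $h$ with this density rescaled to
radius $2^{-s}$. Then $h_s$ is symmetric, and
\[
 \norm{h-h_s}_\infty\leq C2^{-s\kappa},\qquad\Lip(h_s)\leq C2^{s(1-\kappa)}.
\]
Let $y_{n,s}$ be the standard deviation of $\sqrt b\,U(h_s-h_{s-1},\bar W)$.
Clearly $y_{n,s}\leq C2^{-s\kappa}\sqrt b$. For a second bound, put
\[
 x_n:=\ell^{-\alpha}\sum_{|i|\geq\ell}|i|^\alpha\delta_i=o(\ell^{-\alpha}),
\]
so that $\Theta(D\ell)\leq x_nD^{-\alpha}$ for $D\geq1$. By
Lemmas~\ref{lem:basic} and~\ref{lem:var},
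\[
 y_{n,s}\leq C2^{-s\kappa}\big(\sqrt D+2^sx_nD^{-\alpha}\big)
\]
for every integer $D\geq1$. Take the smallest $D\geq1$ with
$D\geq(2^sx_n)^{2\nu}$. Then $2^sx_nD^{-\alpha}\leq\sqrt D\leq1+(2^sx_n)^\nu$.
Combining the two bounds, we obtain
\[
 \sum_{s>s_0}y_{n,s}
 \leq C2^{-s_0\kappa}+C\sum_{s\in\Z}2^{-s\kappa}\min\{(2^sx_n)^\nu,\sqrt b\}.
\]
As $\kappa<\nu$, the terms of the last series decay geometrically on both sides
of the point where the two entries of the minimum agree. The series is thus at
most
\[
 Cx_n^\kappa\,b^{(1-\kappa/\nu)/2}
 =C(\ell^\alpha x_n)^\kappa
 \Big(\frac{b^{1-\kappa}}{(b\ell)^{2\alpha\kappa}}\Big)^{1/2},
\]
which tends to $0$ by \eqref{eq:holder}. Consequently,
\[
 \lim_{s_0\to\infty}\limsup_{n\to\infty}\,b\Var U(h-h_{s_0},\bar W)=0 .
\]
Lemma~\ref{lem:Lip} applies to each $h_{s_0}$. The limit variances converge to
$4\gamma^2$, because $h_{s_0}\to h$ uniformly. It follows that
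$\sqrt b\,(\bar U_n-\E\bar U_n)\to N(0,4\gamma^2)$. Finally,
$\PP(U_n\neq\bar U_n)\to0$ by Lemma~\ref{lem:basic}.
\end{proof}

\begin{proof}[Proof of part (2)]
Let $\zeta_t$ and $\omega_t^{(k)}$ be independent symmetric signs. We construct
\[
 X_t=\zeta_t+\sum_{k\geq1}\eta_k\xi_t^{(k)},\qquad
 h(x,y)=H(x)+H(y),\qquad H=\sum_{k\geq1}H_k,
\]
so that $U_n=\frac2b\sum_jH(W_j)$. Let $X^{(k-1)}$ and $H^{(k-1)}$ be defined by
the first $k-1$ terms of the series. By induction, $H^{(k-1)}$ is Lipschitz, and
$X^{(k-1)}$ takes values in $P^{-1}\Z$ for some integer $P\geq1$. For an index
$n=n_k$ to be chosen below, put $K:=20\lceil\sqrt{b\ell}\,\rceil$ and
\[
 \Gamma_t:=\frac1K\sum_{i=0}^{K^2-1}\omega_{t-i}^{(k)},\qquad
 \xi_t^{(k)}:=\max(-1,\min(1,\Gamma_t))\in K^{-1}\Z .
\]
For large $n$, the central limit theorem gives $\PP(\Gamma_0\geq2)\geq0.02$. By
Kolmogorov's inequality,
\[
 \PP\Big(\max_{1\leq t\leq b\ell}|\Gamma_t-\Gamma_0|\geq1\Big)
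 \leq\frac{2b\ell}{K^2}\leq0.005 .
\]
So each of the events $E_k^\pm:=\{\xi_t^{(k)}=\pm1\text{ for }1\leq t\leq b\ell\}$
has probability at least $0.01$. Next, define
\[
 q:=\Big\lceil\frac{2^k(b\ell)^{1/2+\alpha}}{4P\ell}\Big\rceil,\qquad
 \eta_k:=\frac1{4P\ell q},\qquad d_k:=\eta_k\sqrt\ell,
\]
and
\[
 H_k(x):=A_k\sin\frac{\pi x}{2d_k},\qquad A_k:=2^{-k}d_k^\kappa .
\]
Since $\alpha\geq1/2$, the argument of the ceiling tends to infinity with $n$.
For large $n$, this gives
\begin{equation}\label{eq:size}
 2^{-k-1}\leq\eta_k(b\ell)^{1/2+\alpha}\leq2^{-k}.
\end{equation}
It follows that
\[
 \sqrt b\,d_k\leq(b\ell)^{-\alpha},\qquad
 b\,d_k^{2\kappa}\geq4^{-k-1}\,\frac{b^{1-\kappa}}{(b\ell)^{2\alpha\kappa}} .
\]
As \eqref{eq:holder} fails, there are arbitrarily large $n=n_k$ with
\begin{equation}\label{eq:choice}
 \sqrt b\,A_k\geq k,\qquad\Lip(H^{(k-1)})\,d_k\leq b^{-1/2}.
\end{equation}
Both $\eta_k$ and $A_k$ tend to zero as $n_k\to\infty$. By taking the later
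indices large enough, we can thus ensure that, for every $k$ and with $n=n_k$,
\begin{equation}\label{eq:later}
 \Lip(H^{(k)})\sqrt\ell\sum_{i>k}\eta_i\leq b^{-1/2},\qquad
 \sum_{i>k}A_i\leq b^{-1/2}.
\end{equation}

The process $X$ is bounded, centred and one-sided. Its $k$-th term contributes
at most $2\eta_k/K$ to $\delta_{-i}$ for $0\leq i<K^2$, and nothing at other
lags. By \eqref{eq:size}, its contribution to $\sum|i|^\alpha\delta_i$ is at most
$2\eta_kK^{1+2\alpha}\leq C2^{-k}$. So ($D_\alpha$) holds. We have
$\sigma^2\geq1$, since $(\zeta_t)$ is independent of the other terms. The
function $H$ is bounded and $\kappa$-H\"older, because
$|H_k(x)-H_k(y)|\leq2^{1-k}|x-y|^\kappa$.

Now let $n=n_k$, and put
\[
 W_j':=\ell^{-1/2}\sum_{t\in B_j}X_t^{(k-1)},\qquad
 R:=\frac2b\sum_{j=1}^bH^{(k-1)}(W_j').
\]
Since $1/(P\sqrt\ell)=4qd_k$, we have $W_j'\in4d_k\Z$, and hence
$H_k(W_j'\pm d_k)=\pm A_k$. On $E_k^\pm$, the entry $W_j$ differs from
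$W_j'\pm d_k$ by at most $\sqrt\ell\sum_{i>k}\eta_i$. By \eqref{eq:choice} and
\eqref{eq:later},
\[
 |U_n-(R\pm2A_k)|\leq6b^{-1/2}\quad\text{on }E_k^\pm .
\]
Suppose that $\sqrt{b_n}(U_n-c_n)$ is tight, and choose $x$ with
$\PP(\sqrt{b_n}|U_n-c_n|>x)<0.005$ for all $n$. As $R$ is independent of
$E_k^\pm$, both events
\[
 \big\{\sqrt b\,|R\pm2A_k-c_n|\leq x+6\big\}
\]
have probability greater than $1/2$. They therefore intersect, so
$2\sqrt b\,A_k\leq x+6$. For large $k$, this contradicts \eqref{eq:choice}. In
particular, $H$ is not constant, and so $\gamma^2=\Var H(\sigma N)>0$.
\end{proof}

\subsection{Verification of the example and the corollaries}

\begin{proof}[Details of Example~\ref{ex:V}]
For a Lipschitz kernel, $\osc_rh\leq Cr$. If $H$ has total variation $v$, its
oscillation over $(x-r,x+r)$ has integral at most $2rv$ with respect to $dx$. If
$Y$ and $Y'$ are independent with a density $p\leq1$, then $Y$, $Y+Y'$ and $Y-Y'$
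all have densities bounded by $1$. Since $H$ is bounded and $H(|\cdot|)$ also has
bounded variation, ($V$) follows in each of the three cases.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:blocks} and~\ref{cor:ninth}]
If $b_n/\ell_n$ does not tend to zero, one of the two parts of
Theorem~\ref{thm:lower} applies. With Theorem~\ref{thm:jump}, this gives
Corollary~\ref{cor:blocks}.

If $\kappa\geq1/(1+4\alpha)$ and $b_n\leq\ell_n$, then
$b_n^{1-\kappa}\leq b_n^{4\alpha\kappa}\leq(b_n\ell_n)^{2\alpha\kappa}$. If
$\kappa<1/(1+4\alpha)$, then \eqref{eq:holder} fails for
$b_n=\lfloor\ell_n/\log\ell_n\rfloor$. So Corollary~\ref{cor:ninth} follows from
Theorem~\ref{thm:holder}.
\end{proof}

\appendix
\section{Auxiliary results}

\subsection{Block statistics of Bernoulli shifts}

We use the Efron--Stein inequality in the form
\begin{equation}\label{eq:ES}
 2\norm{Y-\E[Y\mid\varepsilon_u,u\notin I]}_2^2=\norm{Y-Y^{*I}}_2^2
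 \leq\sum_{u\in I}\norm{Y-Y^{*u}}_2^2 .
\end{equation}
For $d\in\Z$, let $\Delta_d:=\sum_{i:|i-d\ell|<\ell}\delta_i$. Each $i$ occurs in
at most two of these sums, so
\begin{equation}\label{eq:Delta}
 \sum_{d\in\Z}\Delta_d\leq2\Theta(0),\qquad
 \sum_{|d|>D}\Delta_d\leq2\Theta(D\ell)\quad(D=1,2,\dots).
\end{equation}

\begin{lemma}\label{lem:basic}
Assume \textup{($G$)}, and \textup{($D_\alpha$)} for some $\alpha>0$. Then
\begin{enumerate}
\item $\E|\bS_j|^2\leq C\ell$ and $\PP(U_n\neq\bar U_n)\leq Cb/\ell$;
\item $\norm{\bar W_j-\bar W_j^{*B_r}}_2\leq C\Delta_{r-j}$ for all $r\in\Z$;
\item $\norm{\bar W_j-\widetilde W_j}_2\leq C\Theta(\ell)$ and
$\norm{\bar W_j-\widehat W_j}_2\to0$;
\item $\bar W_1$ and $\widehat W_1$ converge in distribution to $N(0,\sigma^2)$,
and their squares are uniformly integrable.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in B_r$, we have
$\norm{\bS_j-\bS_j^{*u}}_2\leq s_u:=\sum_{t\in B_j}\delta_{u-t}\leq\Delta_{r-j}$.
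Since $\bar g$ is Lipschitz,
$\norm{\bar W_j-\bar W_j^{*u}}_2\leq Cs_u/\sqrt\ell$. Now \eqref{eq:ES},
\eqref{eq:Delta} and Chebyshev's inequality give (1), (2) and the first part
of~(3). As $s_u\leq\Theta(0)$, we also get
\[
 \norm{\bar W_j-\widehat W_j}_2^2\leq\frac C\ell\sum_{u\notin B_j}s_u
 =C\sum_{i\in\Z}\min\Big(1,\frac{|i|}\ell\Big)\delta_i\to0 .
\]
For (4), let $(Y_t)$ be a centred Bernoulli shift with summable physical
dependence coefficients in $\mathbb L^2$. Then $\ell^{-1/2}\sum_{t=1}^\ell Y_t$
converges in distribution to $N(0,\sum_t\Cov(Y_0,Y_t))$ and has uniformly
integrable squares; see \citet{EVW} and the appendix of \citet{DGS}. We apply
this to $a\cdot\bX_t$ and to the coordinates of $\bX_t$. The claim for
$\bar W_1$ follows from the delta method and the bound
$|\bar W_1|\leq C|\bS_1|/\sqrt\ell$. By (3), it carries over to $\widehat W_1$.
\end{proof}

\subsection{A variance inequality for U-statistics}

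The next lemma rests on martingale projections, which \citet{HW} also use for
U-statistics. Nearby blocks are controlled by the size of the summands alone, and
only distant blocks by their smoothness.

\begin{lemma}\label{lem:var}
Let $D\geq1$ be an integer and $A,\Lambda\geq0$. Let $H_{jk}$,
$1\leq j\neq k\leq b$, be functions of the innovations with
$\norm{H_{jk}}_2\leq A$ and
\[
 \norm{H_{jk}-H_{jk}^{*B_r}}_2\leq\Lambda(\Delta_{r-j}+\Delta_{r-k})
 \quad\text{if }|r-j|>D\text{ and }|r-k|>D .
\]
Then their average $\bar H$ satisfies, with an absolute constant $C$,
\[
 \sqrt b\,\norm{\bar H-\E\bar H}_2\leq C\big(A\sqrt D+\Lambda\Theta(D\ell)\big).
\]
\end{lemma}

\begin{proof}
Let $p_{rjk}$ be the $\mathbb L^2$-norm of
\[
 \E[H_{jk}\mid\varepsilon_u,u\leq r\ell]
 -\E[H_{jk}\mid\varepsilon_u,u\leq(r-1)\ell].
\]
By orthogonality, $\sum_rp_{rjk}^2\leq A^2$ and
$\Var\sum_{j\neq k}H_{jk}\leq\sum_r(\sum_{j\neq k}p_{rjk})^2$. By Jensen's
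inequality, $p_{rjk}\leq\norm{H_{jk}-H_{jk}^{*B_r}}_2$.

For given $r$, call a pair $(j,k)$ near if $|r-j|\leq D$ or $|r-k|\leq D$, and
far otherwise. There are at most $6Db$ near pairs, so the Cauchy--Schwarz
inequality gives
\[
 \sum_r\Big(\sum_{\text{near}}p_{rjk}\Big)^2
 \leq6Db\sum_{j\neq k}\sum_rp_{rjk}^2\leq6Db^3A^2 .
\]
For the far pairs, Young's inequality and \eqref{eq:Delta} give
\[
 \sum_r\Big(\sum_{\text{far}}p_{rjk}\Big)^2
 \leq\sum_r\Big(2b\Lambda\sum_{j=1}^b\Delta_{r-j}\ind\{|r-j|>D\}\Big)^2
 \leq16b^3\Lambda^2\Theta(D\ell)^2 .
\]
It remains to divide by $b^2(b-1)^2\geq b^4/4$.
\end{proof}

\subsection{Limit theorems for nearly independent entries}

\begin{lemma}\label{lem:local}
Let the kernel $h$ be continuous almost everywhere, with
$|h(x,y)|\leq L(1+|x|+|y|)$. For each $n$, let $\widehat V_1,\dots,\widehat V_b$
be identically distributed, where $\widehat V_j$ is a function of the
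innovations in $B_j$. Suppose that $\widehat V_1\to N(0,\sigma^2)$ in
distribution, with $\sigma>0$ and uniformly integrable squares. Let $V_j$ be a
function of the innovations in $B_{j-1}\cup B_j\cup B_{j+1}$, and suppose that
$\max_j\norm{V_j-\widehat V_j}_2\to0$. Then
\[
 \sqrt b\,\big(U(h,V)-\E U(h,V)\big)\to N(0,4\gamma^2)\quad\text{in distribution.}
\]
\end{lemma}

\begin{proof}
For $V=\widehat V$, we use Hoeffding's decomposition, as in the proof of
Theorem~1 of \citet{DGS}. The degenerate part has variance $O(b^{-2})$. The
linear part is $\frac2b\sum_jh_n(\widehat V_j)$, where
$h_n(x):=\E h(x,\widehat V_2)-\E h(\widehat V_1,\widehat V_2)$. By the continuous
mapping theorem and uniform integrability,
\[
 \Var h_n(\widehat V_1)
 =\Cov\big(h(\widehat V_1,\widehat V_2),h(\widehat V_1,\widehat V_3)\big)\to\gamma^2 .
\]
Lindeberg's condition holds because $|h_n(x)|\leq C(1+|x|)$. This settles the
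case $V=\widehat V$.

In general, let $H_{jk}:=h(V_j,V_k)-h(\widehat V_j,\widehat V_k)$. Along any
sequence of pairs $j\neq k$, the vector $(V_j,V_k,\widehat V_j,\widehat V_k)$
converges in distribution to $\sigma(N,N',N,N')$. Hence $H_{jk}\to0$ in
probability, and by uniform integrability $\max_{j\neq k}\norm{H_{jk}}_2\to0$.
Lemma~\ref{lem:var} with $D=1$ and $\Lambda=0$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:Lip}
Assume \textup{($G$)}, and \textup{($D_\alpha$)} for some $\alpha>0$. If $h$ is
Lipschitz, then $\sqrt b\,(\bar U_n-\E\bar U_n)\to N(0,4\gamma^2)$ in
distribution.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:local} applies with $V=\widehat V=\widehat W$. By
Lemma~\ref{lem:basic}, the variables
$H_{jk}:=h(\bar W_j,\bar W_k)-h(\widehat W_j,\widehat W_k)$ satisfy the
assumptions of Lemma~\ref{lem:var} with $A=o(1)$, $D=1$ and $\Lambda=C$. Since
$\Theta(\ell)\to0$, we obtain $b\Var(\bar U_n-U(h,\widehat W))\to0$.
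\end{proof}

\end{document}
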